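# A two-step Steffensen's method: a short proof of a corrected semilocal theorem, and a counterexample to the original statement

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semilocal convergence theorem of Amat and Busquier for a two-step Steffensen's method in Banach spaces is revisited. As printed, the theorem is false: an example in $\mathbb R^3$ satisfies all its hypotheses and produces a cycle. With one added inequality, and with the nodes of the divided differences taken in the domain, convergence is derived from a single estimate and the contraction principle. The constant in the added inequality is best possible. The inequality is automatic when the modulus of the divided difference is affine, and it is not needed for existence and uniqueness.

*Keywords:* Steffensen's method; Semilocal convergence; Divided differences; Banach spaces

## 1. Introduction

Let $\Omega$ be an open convex subset of a Banach space $X$, and let $F:\Omega\to X$. When $F$ is not differentiable, the equation

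$$F(x)=0 \tag{1}$$

can still be treated by iterations of Newton type. The derivative is replaced by a divided difference, that is, a family of bounded linear operators $[u,v;F]$, $u,v\in\Omega$, with $[u,v;F](u-v)=F(u)-F(v)$.

Amat and Busquier [2] made this replacement in the two-step method of Potra and Pták [8], and obtained

$$
\begin{aligned}
&x_n^\pm=x_n\pm\alpha_nF(x_n), && \Gamma_n=[x_n^-,x_n^+;F],\\
&y_{n+1}=x_n-\Gamma_n^{-1}F(x_n), && x_{n+1}=y_{n+1}-\Gamma_n^{-1}F(y_{n+1}).
\end{aligned}\tag{2}
$$

Their main result [2, Theorem 1] is a semilocal convergence theorem. As in the work of Hernández and Rubio [5], it is argued by recurrence relations from the condition

$$\big\|[x,y;F]-[v,w;F]\big\|\le\omega\big(\|x-v\|,\|y-w\|\big),\qquad x,y,v,w\in\Omega, \tag{3}$$

where $\omega\ge0$ is continuous and nondecreasing in each variable. Related methods are analyzed, under their own hypotheses, in [1,3,4].

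Our purpose is to give a simpler proof. **The theorem cannot be proved in its printed generality, because it is false.** The argument in [2] bounds $\|[x_1,y_1;F]-\Gamma_0\|$ as though $y_1$ were within the user's tolerance of $x_0^+$, and it uses the same bound at later steps. We know of no earlier correction. We prove the following.

- Existence and uniqueness of the solution hold under the printed hypotheses.
- Convergence holds, in the same ball, if the nodes $x_n^\pm$ are taken in $\Omega$ and one inequality $LM<1$ between the data is added.
- This inequality follows from the printed hypotheses when $\omega$ is affine. It also follows when the constant $q$, which [2] requires to be less than $1$, is at most $1/2$.
- Neither the bound $1$ for $LM$ nor the bound $1/2$ for $q$ can be increased.

The simplification consists in finding the solution first and then measuring the errors from it. No series, Cauchy estimate, passage to the limit in $F(x_n)$ or separate uniqueness argument is then needed. Both ingredients are classical. Obtaining the solution as a fixed point of the simplified Newton map goes back to Kantorovich (see [6,7]), and the error estimate is the usual one of local analysis, as in [2, Section 4]. We use only the contraction principle and the Banach lemma on invertible operators.

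Section 2 fixes the hypotheses and derives the basic estimate. Section 3 proves convergence. Section 4, on which that proof does not depend, contains the counterexample.

## 2. Preliminary analysis

We write $\tau\ge0$ for the tolerance $\mathrm{tol}_{\mathrm{user}}$ of [2]. The parameters $\alpha_n\in[0,1]$ are called *admissible* if $\|\alpha_nF(x_n)\|\le\tau$ and $x_n^\pm\in\Omega$. The last requirement is tacit in [2], since $\Gamma_n$ has no meaning without it. If $x_n\in\Omega$, every sufficiently small $\alpha_n$ is admissible.

The hypotheses of [2, Theorem 1] are (3) and the following. We take $\eta>0$, since for $\eta=0$ the point $x_0$ already solves (1).

**(H1)** $x_0\in\Omega$, $\ \|\Gamma_0^{-1}\|\le\beta$ and $\|\Gamma_0^{-1}F(x_0)\|\le\eta$.

**(H2)** With $m=\beta\omega(\eta+\tau,\tau)$, the equation

$$t\left(1-\frac{m}{1-\beta\omega(t+2\tau,t+2\tau)}\right)-\eta=0 \tag{4}$$

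has a least positive root $R$.

**(H3)** $q:=\beta\omega(R+2\tau,R+2\tau)<1$ and $D:=\overline{B}(x_0,R)\subset\Omega$.

The assertion in [2] is that the iterates then exist, stay in $B(x_0,R)$ and converge to the only zero of $F$ in $D$.

Put $M=m/(1-q)$. Equation (4) reads $(1-M)R=\eta$, so that

$$m\le M<1,\qquad m+qM=M,\qquad R=(1+M)\eta+M^2R. \tag{5}$$

The constant $M$ governs the first half of each step. For the second half we introduce

$$\ell=\beta\omega\big((1+M)\eta+\tau,\ \eta+\tau\big)\le q,\qquad L=\frac{\ell}{1-q}.$$

(A comparable quantity, $\beta\omega(\eta,\eta)$, appears in [4] for a two-step secant method.)

If $x_n\in D$, then $\|x_n^\pm-x_0^\pm\|\le R+2\tau$, and (3) gives $\|I-\Gamma_0^{-1}\Gamma_n\|\le q$. By the Banach lemma, $\Gamma_n$ is invertible and

$$\|\Gamma_n^{-1}\|\le\frac{\beta}{1-q}. \tag{6}$$

Define $T_nu=u-\Gamma_n^{-1}F(u)$. The fixed points of $T_n$ are the zeros of $F$, and (2) becomes $y_{n+1}=T_nx_n$, $x_{n+1}=T_ny_{n+1}$. Since $T_nu-T_nv=\Gamma_n^{-1}(\Gamma_n-[u,v;F])(u-v)$, condition (3) gives the basic estimate

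$$\|T_nu-T_nv\|\le\|\Gamma_n^{-1}\|\;\omega\big(\|u-x_n\|+\tau,\ \|v-x_n\|+\tau\big)\,\|u-v\|,\qquad u,v\in\Omega. \tag{7}$$

## 3. A semilocal convergence theorem

**Theorem 1.** *Assume (3) and (H1)–(H3), and let the $\alpha_n$ be admissible.*

(a) *$F$ has exactly one zero $x^*$ in $D$.*

(b) *If in addition $LM<1$, then the method (2) is well defined, both $x_n$ and $y_n$ converge to $x^*$, and*

$$\|x_n-x^*\|\le(1-q)(LM)^n\eta,\qquad n\ge1.$$

*If $m>0$, all iterates lie in the open ball $B(x_0,R)$. If $m=0$, then $x_n=y_n=x^*\in D$ for all $n\ge1$.*

**Proof.** (a) By (7), $T_0$ has Lipschitz constant at most $q$ on $D$. Since $\|y_1-x_0\|\le\eta$, the ball $D_1=\overline B(y_1,M\eta)$ lies in $D$, and (7) gives

$$\|x_1-y_1\|=\|T_0y_1-T_0x_0\|\le m\eta.$$

For $u\in D_1$ it follows that $\|T_0u-y_1\|\le qM\eta+m\eta=M\eta$. Thus $T_0$ is a contraction of $D_1$ into itself. It has a fixed point $x^*\in D_1$, and no other in $D$.

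(b) If $m=0$, then $x^*=y_1$ and the iteration is stationary from there on. Let $m>0$, and put $e_n=\|x_n-x^*\|$ and $r=\ell M\eta$. The assumption $LM<1$ gives $\ell(1+M)\le q+\ell M<1$. From this, (5) and $\|x^*-x_0\|\le(1+M)\eta$, we obtain

$$(1+M)r<\eta,\qquad Mr<M^2R,\qquad B(x^*,M^2R)\subset B(x_0,R). \tag{8}$$

We show by induction that $x_n\in B(x_0,R)$ and $e_n\le(LM)^{n-1}r$, which is the stated bound. For $n=1$ we have $\|x_1-x_0\|\le(1+m)\eta<R$, and (7) for $T_0$ at the pair $(x^*,y_1)$ gives $e_1\le r$.

Suppose the claim holds up to $n$. By (6), and (7) at $(x^*,x_n)$,

$$\|y_{n+1}-x^*\|\le Me_n. \tag{9}$$

By (8), $y_{n+1}\in B(x_0,R)$ and $\|y_{n+1}-x_n\|\le(1+M)e_n<\eta$. Now (7) at $(y_{n+1},x^*)$ and at $(y_{n+1},x_n)$ gives

$$e_{n+1}\le LMe_n,\qquad \|x_{n+1}-y_{n+1}\|\le M\|y_{n+1}-x_n\|. \tag{10}$$

It remains to check that $x_{n+1}\in B(x_0,R)$. For $n=1$, the identity $F(x_1)=([x_1,y_1;F]-\Gamma_0)(x_1-y_1)$, with (3) and (6), gives $\|y_2-x_1\|\le Lm\eta=r$. Hence, by (9) and (10), $e_2\le2Mr$ and

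$$\|x_2-x_0\|\le(1+m)\eta+r+Mr\le(1+M)\eta+Mr<R.$$

For $n\ge2$ we have $e_n\le e_2\le 2Mr$, so (9) and (10) give

$$e_{n+1}\le M(2+M)e_n\le2\ell(2+M)M^3\eta<4M^3\eta=4M(1-M)\,M^2R\le M^2R,$$

and (8) applies. This completes the induction, and $y_n\to x^*$ by (9). □

When $L\le1$ the final check is immediate, because (10) already gives $e_{n+1}\le Mr<M^2R$. The case $m=0$ has to be stated separately: for $F(x)=x$ on $\mathbb R$, with $\omega=0$ and $x_0=\eta=1$, the zero lies on the boundary of $D$.

In two common situations the added inequality need not be checked.

**Corollary 2.** *Under (H1)–(H3), the inequality $LM<1$ holds in each of the following cases:*

(i) *$q\le1/2$;*

(ii) *$\omega(s,t)=k_0+k_1s+k_2t$ with $k_0,k_1,k_2\ge0$.*

**Proof.** In case (i), $L\le q/(1-q)\le1$ and $M<1$.

In case (ii) we may suppose $M>0$. Put $k=\beta(k_1+k_2)$, so that $\ell\le m+kR$. The left side $\varphi(t)$ of (4) is smooth on $[0,R]$. It is negative on $[0,R)$, because $\varphi(0)=-\eta$ and $R$ is its least positive root. Therefore

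$$0\le\varphi'(R)=1-M-\frac{kRM}{1-q},$$

and so

$$LM\le M^2+\frac{kRM}{1-q}\le M^2+1-M<1.\qquad\square$$

Case (ii) covers Lipschitz divided differences and their sums with uniformly bounded ones, as in the nondifferentiable example of [4]. For such $\omega$, convergence holds under the numerical conditions of [2] exactly as printed.

## 4. A nonconvergence theorem

We now show that the added inequality cannot be omitted, even for symmetric divided differences.

**Theorem 3.** *Let $0<\varepsilon<1/2$, and let $\Omega=X=\mathbb R^3$ with the maximum norm. There exist $F$, a symmetric divided difference, a function $\omega$, a tolerance $\tau>0$ and a point $x_0$ such that (3) and (H1)–(H3) hold with*

$$q<\frac1{2-\varepsilon},\qquad LM<\frac1{1-\varepsilon},$$

*and such that, for all admissible $\alpha_n$, the sequence $x_1,x_2,\dots$ alternates between two distinct points.*

**Proof.** We prescribe the orbit and then perturb a linear map to realize it. The norm of a matrix is the largest $\ell^1$ norm of its rows.

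*The orbit.* Let $g=1-2\varepsilon$. For $0<\mu\le1$ put

$$c=1+\frac{1+g}{\mu},\qquad b=\frac{g}{c\mu},\qquad a=\frac{1+g}{\mu^2}-g\mu^2,\qquad h=c(a-\mu^2)\ge0.$$

For $u=(u_1,u_2,u_3)$ consider the operators of norm one

$$Hu=(u_1,u_1,u_1),\quad P_0u=-u,\quad P_1u=(u_1,u_1,u_2),\quad P_2u=(u_3,0,u_3).$$

Set $\mathbf e=(0,0,1)$ and

$$A=cI+gH,\qquad G_k=cI-P_k,\qquad Q_k=A-G_k=P_k+gH.$$

Each $G_k$ is invertible because $c>1$. Let $S=(c+1)(I-gH)^{-1}=(c+1)\big(I+\frac g{1-g}H\big)$, and define

$$
\begin{aligned}
p_1&=(1,b,1), & z_1&=\big(-\mu,\,-\mu,\,-(\mu+g+b)/c\big),\\
p_2&=(\mu^2,\mu^2,a), & z_2&=\big(-1/\mu,\,-g\mu^2/c,\,-1/\mu\big),\\
p_0&=S^2p_1, & z_0&=Sp_1.
\end{aligned}
$$

Substitution, using $(c-1)\mu=1+g$, gives

$$
\begin{aligned}
G_0z_0&=-Q_0p_0,\qquad G_0p_1=-Q_0z_0,\\
G_1z_1&=-(1+g,\,1+g,\,g+b)=-Q_1p_1,\\
G_1p_2&=(1+g)\mu\,(1,1,1)+h\mathbf e=-Q_1z_1+h\mathbf e,\\
G_2z_2&=-\big((1+g)\mu^{-2},\,g\mu^2,\,(1+g)\mu^{-2}\big)=-Q_2p_2,\\
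G_2p_1&=\mu^{-1}(1+g,\,g,\,1+g)=-Q_2z_2.
\end{aligned}\tag{11}
$$

*The choice of $\mu$.* Let $\rho_k(u)$ be the third coordinate of $P_ku$. At $\mu=1$ we have $h=0$ and

$$p_1=(1,b,1),\quad z_1=(-1,-1,-\zeta),\quad p_2=(1,1,1),\quad z_2=(-1,-b,-1),$$

with $0<b,\zeta<1$. The first and third coordinates of $z_0$ equal $\sigma=(c+1)/(1-g)>1$, and those of $p_0$ equal $\sigma^2$. So the six points are distinct. For $k=0,1,2$, the numbers $|\rho_k(p_k-z_1)|$ are $\sigma^2+\zeta$, $1+b$, $1+\zeta$. They are strictly smaller than the first coordinates $\sigma^2+1$, $2$, $2$ of $p_k-z_1$.

By continuity there is $\delta>0$ such that, for all $\mu$ near $1$, the six points are more than $4\delta$ apart and

$$|\rho_k(u-v)|\le\|u-v\|-\delta\quad\text{for } u\in V:=B(z_1,2\delta),\ v\in U_k:=B(p_k,2\delta). \tag{12}$$

Fix such a $\mu<1$ with $h\le\varepsilon\delta/2$. The balls $V,U_0,U_1,U_2$ are disjoint.

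*The operator.* Let $0<\tau<\delta$, and let $\pi$ truncate each coordinate to $[-2\tau,2\tau]$. Put $\chi(u)=\min\{1,\max\{0,2-\|u\|/\delta\}\}$ and $\chi_k(u)=\chi(u-p_k)$. Define

$$F(u)=Au-h\chi(u-z_1)\mathbf e-\sum_{k=0}^2\chi_k(u)\,\pi\big(Q_k(u-p_k)\big).$$

Since $\|Q_k\|\le2$,

$$
\begin{gathered}
F(u)=Ap_k+G_k(u-p_k)\quad\text{on }\overline B(p_k,\tau),\\
F(z_0)=Az_0,\qquad F(z_1)=Az_1-h\mathbf e,\qquad F(z_2)=Az_2.
\end{gathered}\tag{13}
$$

*The divided difference.* Put $C(w)=cI-\varepsilon\sum_k\chi_k(w)P_k$ and $\gamma=1-\varepsilon+6\tau/\delta$. For each unordered pair $\{u,v\}$ we construct a matrix $J=[u,v;F]=[v,u;F]$ with

$$J(u-v)=F(u)-F(v),\qquad \|J-C(w)\|\le\gamma\quad\text{for }w=u,v. \tag{14}$$

If $u,v\in\overline B(p_k,\tau)$, take $J=G_k$; then $J-C(w)=-(1-\varepsilon)P_k$. For the remaining pairs with $u=v$, take $J=A$; then $\|J-C(u)\|\le g+\varepsilon=1-\varepsilon$.

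For all other pairs let $d=u-v\ne0$. Any vector or scalar $f$ is the image of $d$ under a linear map of norm $\|f\|/\|d\|$. Put $\lambda_k=\min\{\chi_k(u),\chi_k(v)\}$ and $\xi=h\chi(v-z_1)-h\chi(u-z_1)$. Replacing both $\chi_k(u)$ and $\chi_k(v)$ by $\lambda_k$ changes $F(u)-F(v)$ by at most $2\tau\|d\|/\delta$ for each $k$. Since truncation is nondecreasing and $1$-Lipschitz in each coordinate,

$$F(u)-F(v)=Ad+\xi\mathbf e-\sum_k\lambda_k\Delta_kQ_kd+Ed,$$

where $\|E\|\le6\tau/\delta$ and each $\Delta_k$ is diagonal with entries in $[0,1]$. We take

$$J=A+\phi(\cdot)\,\mathbf e-\sum_k\lambda_k\Delta_kQ_k+E,$$

where $\phi$ is a linear functional with $\phi(d)=\xi$. It suffices to choose $\phi$ so that $W=J-E-C(w)$ has norm at most $g+\varepsilon$ for $w=u,v$. There are three cases.

- Suppose $\xi=0$, and take $\phi=0$. Choose $k$ with $\chi_j(w)=0$ for $j\ne k$, and let $\lambda=\chi_k(w)$. Each row of $W$ is the corresponding row of $g(1-t)H+(\varepsilon\lambda-t)P_k$ for some $t\in[0,\lambda]$. Its norm is at most $g(1-t)+|\varepsilon\lambda-t|$. This function of $t$ is convex and equals $g+\varepsilon\lambda$ at both endpoints.

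- Suppose $\xi\ne0$ and neither point lies in any $U_k$. Take $\phi$ of norm $|\xi|/\|d\|\le h/\delta\le\varepsilon$. Then $W=gH+\phi(\cdot)\mathbf e$.

- Otherwise one point lies in $V$ and the other in some $U_k$, so all $\lambda_j$ vanish. By (12) and $|\xi|\le h\le\varepsilon\delta/2$, there is a functional $\psi$ with $\psi(d)=\xi+\frac\varepsilon2\rho_k(d)$ and $\|\psi\|\le\varepsilon/2$. Take $\phi=\psi-\frac\varepsilon2\rho_k$, and let $\lambda=\chi_k(w)$. The first two rows of $W-gH$ are those of $\varepsilon\lambda P_k$, and the third is $\psi+\varepsilon(\lambda-\frac12)\rho_k$. Each has norm at most $\varepsilon$.

This proves (14). It also follows that $\|F'(u)-C(u)\|\le\gamma$ wherever $F'(u)$ exists, so one may equally set $[u,u;F]=F'(u)$ at those points.

*The hypotheses.* The $U_k$ are disjoint, so $\|C(w)-C(w')\|\le2\varepsilon\min\{1,\|w-w'\|/\delta\}$. By (14), condition (3) holds with

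$$\omega(s,t)=2\gamma+2\varepsilon\min\{1,\ s/\delta,\ t/\delta\}.$$

Start at $x_0=p_0$. Whenever $x_n=p_k$, every admissible $\alpha_n$ gives $\Gamma_n=G_k$. By (11) and (13),

$$(x_0,y_1,x_1,y_2,x_2,y_3,x_3)=(p_0,z_0,p_1,z_1,p_2,z_2,p_1).$$

Thus $x_1,x_2,\dots$ alternates between $p_1$ and $p_2$.

Hypothesis (H1) holds with $\eta=\|z_0-p_0\|$ and $\beta=1/(c+1)$. Since $\mu<1$, we have $\beta<1/(4-2\varepsilon)$. Let $\bar q=\beta\sup\omega=\beta(2\gamma+2\varepsilon)$. As $\tau\to0$, $m\to\beta(2-2\varepsilon)$ and $\bar q\to2\beta$. We may therefore fix $\tau>0$ so small that

$$m+\bar q<1,\qquad \bar q<\frac1{2-\varepsilon}.$$

The left side of (4) is then continuous on $[0,\infty)$, is negative at $0$ and tends to $+\infty$. This gives (H2). Finally, $q\le\bar q$ gives (H3), and $LM\le q/(1-q)<1/(1-\varepsilon)$. □

To conclude, the hypotheses of [2, Theorem 1] guarantee a unique solution in $D$, but not the convergence of the method. For admissible parameters, convergence follows once $LM<1$, and in particular when $q\le1/2$ or $\omega$ is affine. Letting $\varepsilon\to0$ in Theorem 3 shows that the constants $1$ and $1/2$ are best possible.

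## References

[1] S. Amat, I.K. Argyros, S. Busquier, M.Á. Hernández-Verón, M.J. Rubio, A unified convergence analysis for some two-point type methods for nonsmooth operators, Mathematics 7 (8) (2019).

[2] S. Amat, S. Busquier, A two-step Steffensen's method under modified convergence conditions, J. Math. Anal. Appl. 324 (2006) 1084–1092.

[3] I.K. Argyros, G. Deep, Two step Steffensen-type methods with or without memory for nondifferentiable equations, J. Numer. Anal. Approx. Theory 54 (2) (2025) 197–210.

[4] N. Gupta, J.P. Jaiswal, On extending the applicability of two-step secant method for non-differentiable operators, arXiv:1905.01981, 2019.

[5] M.A. Hernández, M.J. Rubio, A uniparametric family of iterative processes for solving nondifferentiable equations, J. Math. Anal. Appl. 275 (2) (2002) 821–834.

[6] L.V. Kantorovich, G.P. Akilov, Functional Analysis, second ed., Pergamon Press, Oxford, 1982.

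[7] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[8] F.A. Potra, V. Pták, Nondiscrete Induction and Iterative Processes, Res. Notes Math., vol. 103, Pitman, Boston, 1984.
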